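# MULTIOBJECTIVE FRACTIONAL DUALITY WITH PRESCRIBED MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

Mond-Weir type strong duality assigns a multiplier to each efficient solution of a multiobjective fractional program. We study the inverse problem, in which a positive multiplier is prescribed. For $k$ convex-concave ratios and a compact feasible set, given by linear constraints or by convex constraints satisfying Slater's condition, a solution always exists. For linear ratios on a polytope, computing one to an accuracy $\varepsilon$ given in binary takes polynomial time if $k=2$ and is PPAD-complete if $k\ge3$. For fixed $k\ge 3$ and fixed bounds on the data, $O(\varepsilon^{-(k-2)/2})$ convex subproblems suffice. This order is optimal among deterministic methods that see the feasible set only through such subproblems. For linear data we also classify the problems obtained by scaling the multipliers with other integer powers of the denominators.

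**Keywords.** Multiobjective fractional programming, Mond-Weir duality, Dinkelbach's method, fixed points, computational complexity.

## 1. Introduction

Gulati and Ahmad (1998) studied the problem

$$(VFP)\qquad \text{Minimize } F(x)=\left(\frac{f_1(x)}{h_1(x)},\dots,\frac{f_k(x)}{h_k(x)}\right)\quad\text{over } X=\{x: g(x)\le0\}$$

and its dual (VMD). The dual maximizes $v\in R^k$ over the set $Z$ of all $(y,u,v,w)$ with

$$\sum_j u_j\big(\nabla f_j(y)-v_j\nabla h_j(y)\big)+\sum_i w_i\nabla g_i(y)=0,$$

$$f_j(y)\ge v_jh_j(y)\ \ (j\le k),\qquad w\cdot g(y)\ge0,\qquad v_j\ge0\ \ (j\le p),\qquad 0\ne(u,w)\ge0.$$

Here $h_j>0$ on $X$ for all $j$, $f_j\ge0$ on $X$ for $j\le p$, and $h_j$ is affine for $j>p$. Their strong duality theorem takes the Fritz John multipliers $\tau_j$ of an efficient solution $x$ and produces a dual solution with $v=F(x)$ and

$$u_j=\tau_j/h_j(x).\tag{1}$$

We ask whether this passage from $x$ to $u$ can be reversed. Given $u>0$, can one find primal and dual solutions that have equal values and this multiplier? For a convex problem with all $h_j=1$, one minimizes a weighted sum (Geoffrion, 1968). For one ratio, the method of Dinkelbach (1967) applies.

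For several ratios the question leads to a vector form of Dinkelbach's equation. Almogy and Levin (1971) proposed such an equation for optimizing a sum of ratios, and Falk and Palocsay (1992) showed that it fails for that purpose. Matsui (1996) proved that globally optimizing a sum of linear ratios is NP-hard. On the other hand, Yen and Phuong (2000) described the efficient set of a linear fractional problem by monotone affine variational inequalities, whose parameters are $\tau_j/h_j(x)^2$. None of these results determines the complexity of prescribing (1), and we know of no earlier result that does.

Section 2 shows that solutions exist, that they can form any nonempty compact subset of a $(k-1)$-dimensional cube, and how to approximate one. Section 3 gives a matching lower bound on the number of subproblems. It also proves that three linear ratios already make the problem PPAD-complete, hence as hard as finding an equilibrium of a bimatrix game (Chen, Deng and Teng, 2009).

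The closest results concern games of small rank, which are tractable in rank one (Adsul et al., 2021) and PPAD-hard in rank three (Mehta, 2018). We borrow Mehta's simulation of a circuit by a linear program with geometric weights, and the divide-and-conquer search of Chen and Deng (2008).

Throughout, the data are differentiable on an open convex set containing $X$. The $f_j$ and $g_i$ are convex, the $h_j$ are concave, and $X$ is nonempty and compact. The constraints are affine or satisfy Slater's condition. We assume $k\ge2$ and put $r=k-1$ and $e=(1,\dots,1)$. Vector inequalities are componentwise. The Euclidean and maximum norms are $|\cdot|$ and $\|\cdot\|$, and $\Pi$ is the Euclidean projection onto $X$. Given $u>0$ and an integer $\alpha$, let

$$\Gamma(x)=\max_{x'\in X}\sum_j u_j\big(F_j(x)h_j(x')-f_j(x')\big),\qquad V_\alpha(x)=\sum_j u_jh_j(x)^\alpha\nabla F_j(x).$$

The choice $x'=x$ shows that $\Gamma\ge0$ on $X$.

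**Definition 1.** $E(u)$ is the set of $x\in X$ such that $(y,u,F(x),w)\in Z$ for some $y$ and $w$. An *$\varepsilon$-solution* is a point $x\in X$ with $\Gamma(x)\le\varepsilon$.

**Definition 2.** Fix an integer $\alpha$. An instance of problem $(P_\alpha)$ consists of affine $f,h,g$ as above, a vector $u>0$ and a number $\varepsilon>0$, all rational and written in binary. The task is to find a rational $x\in X$ with

$$V_\alpha(x)\cdot(x-x')\le\varepsilon\quad\text{for all }x'\in X.\tag{2}$$

For $\varepsilon=0$, (2) says that $\tau_j=u_jh_j(x)^\alpha$ are multipliers of the ratios at $x$. Since $V_1=\sum_ju_j(\nabla f_j-F_j\nabla h_j)$, problem $(P_1)$ asks exactly for an $\varepsilon$-solution.

**Remark 1.** Multiplying both $f_j$ and $h_j$ by $u_j$ leaves $F$ unchanged. For $\alpha=1$ we may therefore take $u=e$.

## 2. Existence and Approximation Theorems

The first result is a routine application of the Kuhn-Tucker and Brouwer theorems.

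**Theorem 1.** (Existence). For every $u>0$, $E(u)=\{x\in X:\Gamma(x)=0\}$. This set is nonempty and compact, and its points are efficient for (VFP).

**Proof.** Let $x\in X$, $v=F(x)$ and $\phi=\sum_ju_j(f_j-v_jh_j)$. Then $\phi$ is convex and $\phi(x)=0$.

If $(y,u,v,w)\in Z$, the convex function $\phi+w\cdot g$ is stationary and nonnegative at $y$. Hence $\phi\ge\phi+w\cdot g\ge0$ on $X$, that is, $\Gamma(x)=0$. Conversely, if $\Gamma(x)=0$, then $x$ minimizes $\phi$ on $X$, and the Kuhn-Tucker theorem gives $w$ with $(x,u,v,w)\in Z$. A point dominating $x$ would make $\phi$ negative, so $x$ is efficient.

Finally, $\nabla\phi(x)=V_1(x)$. Thus $E(u)$ is the fixed point set of the continuous self-map $x\mapsto\Pi(x-V_1(x))$ of $X$. □

The minimizers of a weighted sum of convex functions form a convex set. For ratios the situation is quite different.

**Theorem 2.** Let $S$ be a nonempty compact subset of $X=[1,4]^r$. There are affine $h_j$, and $f_j$ that are smooth and strongly convex near $X$, such that $E(e)=S$ and $F$ is injective on $S$.

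**Proof.** Choose $x^0\in S$ and a smooth function $\rho\ge0$ with zero set $S$. Put

$$W(x)=\rho(x)(x^0-x),\qquad f_0(x)=-(x_1\cdots x_r)^{1/k}.$$

The Hessian of $f_0$ is congruent to $kI-J$, where $J$ is the $r\times r$ matrix of ones, so it is positive definite. Let

$$f_j=f_0+\delta W_j,\quad h_j=x_j\quad(j\le r),\qquad f_k=f_0-\delta\sum_{j\le r}W_j,\quad h_k=1.$$

For small $\delta>0$, all numerators are strongly convex near $X$. The $j$th component of $V_1$ is

$$k\,\partial_jf_0-f_j/x_j=-\delta W_j/x_j.$$

Thus $V_1=0$ on $S$, while $V_1(x)\cdot(x^0-x)<0$ on $X\setminus S$. Hence $E(e)=S$. Each $x\in S$ is the unique minimizer on $X$ of $\sum_j(f_j-F_j(x)h_j)$, so $F(x)$ determines $x$. □

**Remark 2.** Projection along $e$ is injective on the efficient values of any problem. Hence the possible sets $F(E(u))$ are, up to homeomorphism, exactly the nonempty compact subsets of $R^{k-1}$.

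**Theorem 3.** (Upper Bound). Let $u=e$ and $0<\varepsilon\le1/2$. Suppose a number $M$ is given with $|f_j|\le M$ and $1/M\le h_j\le M$ on $X$. Then an $\varepsilon$-solution can be found by solving

$$O\big(\log(M/\varepsilon)\big)\quad\text{if }k=2,\qquad O\big((M^7/\varepsilon)^{(k-2)/2}\big)\quad\text{if }k\ge3$$

convex programs, with implied constants depending only on $k$. If $f$ and $h$ are affine, each program amounts to minimizing over $X$ a function that is continuous and quasiconvex on $\{h_k>0\}$.

**Proof.** Consider the compact convex set of all $(x,\hat a,\hat b)$ with

$$x\in X,\qquad f(x)\le\hat a\le Me,\qquad 1/M\le\hat b_j\le h_j(x)\ \ (j\le p),\qquad \hat b_j=h_j(x)\ \ (j>p).$$

If $f$ and $h$ are affine, take simply $\hat a=f(x)$ and $\hat b=h(x)$. Following Charnes and Cooper (1962), let $C$ be the set of the points $(a,b)=(\hat a,\hat b)/\hat b_k$.

The set $C$ is compact and convex. Indeed, a convex combination of its points with weights $\lambda_i$ comes from the combination of the corresponding triples with weights proportional to $\lambda_i/\hat b^i_k$. Each $(a,b)\in C$ and its associated $x$ satisfy

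$$F_j(x)\le a_j/b_j,\qquad |a_j/b_j|\le M^2,\qquad M^{-2}\le b_j\le M^2,\qquad b_k=1.\tag{3}$$

For $z\in[-3M^2,3M^2]^r$, let $(a,b)$ solve the convex program

$$\text{Minimize }\ \sum_{j\le k}a_j+\frac12\sum_{j\le r}(b_j-z_j)^2\quad\text{over } C.\tag{4}$$

For affine data the objective is a convex function of $(f(x),h(x))/h_k(x)$, hence quasiconvex in $x$. For $j\le r$ put

$$\pi_j=z_j-b_j,\qquad R_j(z)=\pi_jb_j-a_j.$$

The optimality condition for (4) is

$$\sum_{j\le k}a'_j-\sum_{j\le r}\pi_jb'_j\ \ge\ \sum_{j\le k}a_j-\sum_{j\le r}\pi_jb_j\ =\ a_k-\sum_{j\le r}R_j(z)\qquad\text{for all }(a',b')\in C.\tag{5}$$

Adding (5) for two values of $z$ gives $\sum_{j\le r}\Delta\pi_j\,\Delta b_j\ge0$. As in Minty (1962), it follows that $|\Delta\pi|\le|\Delta z|$ and $|\Delta b|\le|\Delta z|$.

Divide the cube into cells of side $s=6M^22^{-l}$, where $l$ is the least integer with $rM^3s^2\le\varepsilon$. Triangulate the cells in the standard way, without new vertices. Let $\tilde R$ be the piecewise affine interpolant of $R$.

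We first locate a zero of $\tilde R$. By (3), $\tilde R_j$ has the sign of $z_j$ on the faces $z_j=\pm3M^2$. So $\tilde R$ has Brouwer degree one on the cube. Evaluate $R$ at the boundary vertices. Then repeatedly halve the current box, taking the coordinates in cyclic order, and evaluate $R$ at the vertices of the cut. If $\tilde R$ vanishes somewhere on the cut, stop. Otherwise the known values determine the degrees of both halves, and we keep a half of nonzero degree.

A zero is found at the latest when one cell remains. The number of evaluations is at most $l+2$ if $r=1$, and $O(\sum_{i\le l}2^{i(r-1)})=O(2^{l(r-1)})$ if $r\ge2$. These are the stated bounds.

The zero gives vertices $z^i$ of one cell and convex weights $\lambda_i$ with $\sum_i\lambda_iR(z^i)=0$. Let $\bar a,\bar b,\bar\pi$ be the corresponding averages, and let $\bar x\in X$ be associated with $(\bar a,\bar b)$. For $j\le r$,

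$$\bar a_j=\sum_i\lambda_i\pi^i_jb^i_j=\bar\pi_j\bar b_j+c_j,\qquad c_j=\sum_i\lambda_i(\pi^i_j-\bar\pi_j)(b^i_j-\bar b_j).$$

The Lipschitz bounds and the Cauchy-Schwarz inequality give $\sum_j|c_j|\le rs^2$. Averaging (5), we obtain

$$\sum_{j\le k}\Big(\frac{\bar a_j}{\bar b_j}\,b'_j-a'_j\Big)\le\sum_{j\le r}\frac{c_jb'_j}{\bar b_j}\qquad\text{for all }(a',b')\in C.$$

Take $(a',b')=(f(x'),h(x'))/h_k(x')$ with $x'\in X$, and multiply by $h_k(x')$. With (3), this yields $\Gamma(\bar x)\le rM^3s^2\le\varepsilon$. □

**Corollary 1.** For $k=2$, problem $(P_1)$ is solvable in polynomial time.

**Proof.** Linear programming gives a bound $M$ of polynomial bit size. In the variables $(x,1)/h_2(x)$, (4) is a convex quadratic program, which is solvable exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1980). The search is a bisection of polynomial length, followed by one linear interpolation. □

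## 3. Lower Bound and Completeness Theorems

A *$\delta$-fixed point* of $G$ is a point $b$ with $\|G(b)-b\|\le\delta$. We use the following known results.

**Lemma 1.**

(a) (Chen and Deng, 2008). For each $r\ge2$ there are $L,c>0$ with the following property. For small $\delta$, a deterministic method that finds a $\delta$-fixed point of every self-map of $[0,1]^r$ that is $L$-Lipschitz in the maximum norm needs at least $c\,\delta^{-(r-1)}$ evaluations in the worst case.

(b) (Mehta, 2018). It is PPAD-hard to find a fixed point of a self-map of $[0,1]^2$ given by a circuit built from rational constants, addition, maximum, and multiplication by rational constants.

(c) (Etessami and Yannakakis, 2010). Finding a $\delta$-fixed point, with $\delta$ in binary, is in PPAD for any family of self-maps of rational cubes that can be evaluated in polynomial time and have Lipschitz constants of polynomial bit size.

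(d) (Fearnley et al., 2023 and 2024). CLS $=$ PPAD $\cap$ PLS, and finding a Kuhn-Tucker point of a rational quadratic function on $[0,1]^n$ is CLS-complete.

For $r=1$, part (a) holds with the bound $c\log(1/\delta)$. An adversary maintains an unexplored interval, initially $[1/4,3/4]$. It answers $b+2\delta$ on the left of the interval and $b-2\delta$ on the right, and keeps the longer part when the interval is queried. While the length exceeds $10\delta$, the change of sign can be placed away from any proposed output.

We translate the unit cube to $[2,3]^r$ and precede $G$ by coordinatewise truncation. Thus from now on

$$G:[1,4]^r\to[2,3]^r.$$

Truncating a $\delta$-fixed point of this map gives one of the original map.

Our hard instances have $u=e$ and objectives

$$F=\Big(\frac{a_1}{b_1},\dots,\frac{a_r}{b_r},\ t-\sum_{j\le r}a_j\Big),\tag{6}$$

where $a$, $b$ and $t$ are affine functions of $x$ and the last denominator is $1$. Primes denote values at $x'$. Direct substitution gives

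$$\Gamma(x)=\max_{x'\in X}\Big\{t-t'+\sum_{j\le r}\frac{a_j}{b_j}(b'_j-b_j)\Big\}.\tag{7}$$

The function $t$ will be small. It will force $a$ to record the direction of $G(b)-b$, while having little influence on $b$.

**Lemma 2.** Suppose $b(X)=[1,4]^r$, $0\le t\le\eta$ on $X$, and $\varepsilon\le\eta$. Let $x\in X$ satisfy, for some numbers $\kappa_j\ge1/4$,

$$t-t'+\sum_{j\le r}\kappa_ja_j(b'_j-b_j)\le\varepsilon\quad\text{for all }x'\in X.\tag{8}$$

Then:

(i) $t\le t'+\varepsilon$ whenever $b'=b$;

(ii) $a_j\le8\eta$ if $G_j(b)>b_j$, and $a_j\ge-8\eta$ if $G_j(b)<b_j$.

In particular, these conclusions hold for every $\varepsilon$-solution of (6).

**Proof.** Part (i) is immediate. If $G_j(b)>b_j$, then $b_j<3$. We can therefore choose $x'$ so that $b'_j=b_j+1$ and the other coordinates of $b$ are unchanged. Then (8) gives $\kappa_ja_j\le2\eta$. The other case is symmetric. The last assertion follows from (7). □

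Consider methods that know the objectives and a box $Q\supset X$, but learn about $X$ only through *subproblems*. In a subproblem the method names any continuous quasiconvex function on $Q$ and receives one of its minimizers over $X$.

**Theorem 4.** (Lower Bound). Fix $k$, and take the objectives (6) in the variables

$$x=(a,b,t)\in Q=[-1,1]^r\times[1,4]^r\times[0,1].$$

A deterministic method that finds an $\varepsilon$-solution for every nonempty polytope $X\subset Q$ needs, in the worst case as $\varepsilon\to0$,

$$\Omega\big(\log(1/\varepsilon)\big)\quad\text{if }k=2,\qquad\Omega\big(\varepsilon^{-(k-2)/2}\big)\quad\text{if }k\ge3$$

subproblems. Thus the dependence on $\varepsilon$ in Theorem 3 is optimal.

**Proof.** Let $G$ be $L$-Lipschitz, and put

$$\eta=\frac1{20},\qquad\gamma=\frac{\eta}{17r},\qquad\sigma=\frac{4\varepsilon}{\gamma},\qquad\delta=32(L+1)\sqrt\sigma.$$

Take $\varepsilon$ so small that $\sigma\le1/2$. Let $D(b)$ be the coordinatewise truncation of $(G(b)-b)/\delta$ to $[-1,1]$. Choose a regular grid $Y\subset[1,4]^r$, with mesh of order $\sqrt\sigma$, such that every point of the cube is within Euclidean distance $\sqrt\sigma/4$ of $Y$. Define

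$$\Theta(a,b)=\max_{z\in Y}\big\{|b|^2-|b-z|^2+\sigma\|a-D(z)\|\big\},\qquad X=\{x\in Q:\gamma\,\Theta(a,b)\le t\le\eta\}.$$

The function $\Theta$ is convex and piecewise affine, so $X$ is a polytope. On $Q$ we have

$$|b|^2-\sigma/16\le\Theta(a,b)\le|b|^2+2\sigma.\tag{9}$$

Hence $0\le\gamma\Theta\le\eta$, and every pair $(a,b)$ occurs in $X$.

By (9), a maximizing $z$ satisfies $|b-z|\le2\sqrt\sigma$. Every $z$ within this distance has $\|D(z)-D(b)\|\le1/16$. Consequently

$$\big|\,\Theta(a,b)-|b|^2-\sigma\|a-D(b)\|\,\big|\le\sigma/8.\tag{10}$$

Let $x$ be an $\varepsilon$-solution. Lemma 2(i) gives $\Theta(a,b)\le\Theta(D(b),b)+\sigma/4$. By (10), $\|a-D(b)\|\le1/2$. Since $8\eta<1/2$, Lemma 2(ii) excludes $D_j(b)=\pm1$. So $b$ is a $\delta$-fixed point of $G$.

It remains to answer each subproblem with boundedly many evaluations of $G$. By (9), $X$ lies between the convex sets

$$X_0=\{x\in Q:\gamma(|b|^2+2\sigma)\le t\le\eta\},\qquad X_1=\{x\in Q:\gamma(|b|^2-\sigma)\le t\le\eta\},$$

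which do not depend on $G$. Given a continuous quasiconvex $q$, let $x^0$ minimize it on $X_0$, and put

$$S=\{x\in X_1:q(x)<q(x^0)\}.$$

This set is convex, independent of $G$, and disjoint from $X_0$. The midpoint of two points of $X_1$ with $|b-b'|^2\ge12\sigma$ lies in $X_0$. Therefore $b(S)$ has diameter at most $\sqrt{12\sigma}$.

The set $X\cap S$ is determined by the values of $G$ at the grid points within $2\sqrt\sigma$ of $b(S)$. Their number is bounded in terms of $r$. If $X\cap S$ is empty, we answer $x^0$. Otherwise it contains all minimizers of $q$ on $X$, and we answer with one of them.

A method using $T$ subproblems thus finds a $\delta$-fixed point with $O(T)$ evaluations. Since $\delta$ is a constant multiple of $\sqrt\varepsilon$, Lemma 1(a) and its version for $r=1$ complete the proof. □

These polytopes have many constraints, which are hidden from the method. In the next theorem all constraints are given explicitly.

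**Theorem 5.** (Three Ratios). For every fixed $k\ge3$, problem $(P_1)$ is PPAD-complete. Hardness holds already for two linear ratios and one linear objective, with $u=e$.

**Proof.** We prove membership for every $(P_\alpha)$, even when $k$ is part of the input. On a cube containing $X$, consider the map

$$T(z)=\Pi\big(\Pi z-V_\alpha(\Pi z)\big).$$

It can be evaluated in polynomial time. Each $h_j$ attains its minimum on $X$ at a vertex, so $V_\alpha$ has a bound and a Lipschitz constant of polynomial bit size on $X$.

Suppose $|T(z)-z|\le\delta$, and put $x=\Pi z$. Then $|T(z)-x|\le\delta$, and the inequality characterizing the projection gives

$$V_\alpha(x)\cdot(x-x')\le\delta\big(|V_\alpha(x)|+\operatorname{diam}X\big)\quad\text{for all }x'\in X.$$

Membership follows from Lemma 1(c).

For hardness it suffices to treat $k=3$, since objectives $0/1$ may be appended. Let $G$ be given by a circuit as in Lemma 1(b). Fixing the outcome of each maximum gives a polyhedron on which $G$ is affine. Minimizing $\|G(b)-b\|$ there is a linear program of polynomial size. Hence there is $\delta\in(0,1)$, of polynomial bit size, that is smaller than every positive optimal value of these programs. A $\delta$-fixed point then yields an exact one by a single linear program.

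Eliminating the linear gates, write the circuit as

$$z_i(b)=\max\{0,\ \ell_i(b,z_1(b),\dots,z_{i-1}(b))\}\quad(i\le N),\qquad G(b)-b=a(b,z(b)).$$

Here the $\ell_i$ and $a=(a_1,a_2)$ are affine, with coefficients of polynomial bit size. Let the integer $B\ge2$ bound the sum of the absolute coefficients, including the constant term, of each $\ell_i$ and $a_j$. Then $z_i(b)\le4B^i$ by induction. Put

$$X=\{(b,z):\ b\in[1,4]^2,\ \ 0\le z_i\le4B^N,\ \ z_i\ge\ell_i(b,z_1,\dots,z_{i-1})\ \ (i\le N)\},$$

$$\eta=\frac\delta9,\qquad\theta=\frac1{4B+1},\qquad\gamma=\eta B^{-N},\qquad t=\gamma\sum_i\theta^iz_i,\qquad\varepsilon=\frac{\eta\gamma\theta^N}{2B}.$$

With the objectives (6), this is an instance of polynomial size. We have $(b,z(b))\in X$ for every $b$, $0\le t\le\eta$ on $X$, and $\varepsilon\le\eta$. So Lemma 2 applies.

Let $(b,z)\in X$ satisfy (8), as every $\varepsilon$-solution does. Put $d_i=z_i-z_i(b)$ and $d_i^-=\max\{0,-d_i\}$. The constraints imply $d_i^-\le B\sum_{l<i}|d_l|$. Since $B\theta/(1-\theta)=1/4$,

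$$\sum_i\theta^id_i=\sum_i\theta^i\big(|d_i|-2d_i^-\big)\ge\frac12\sum_i\theta^i|d_i|\ge\frac12\theta^N\|d\|.$$

By Lemma 2(i), the left side is at most $\varepsilon/\gamma$. Hence $\|d\|\le\eta/B$, and so

$$\|a(b,z)-(G(b)-b)\|\le\eta.$$

Lemma 2(ii) now gives $\|G(b)-b\|\le9\eta=\delta$. □

The last theorem shows how the answer depends on the power of $h_j$ in (1).

**Theorem 6.** (Other Scalings). Fix an integer $\alpha$, and let $k$ be part of the input.

(a) $(P_2)$ is solvable by linear programming.

(b) $(P_0)$ is CLS-complete.

(c) For $\alpha\notin\{0,2\}$, $(P_\alpha)$ is PPAD-complete, and hardness holds already for $k=5$.

**Proof.** Part (a) is a consequence of the skew symmetry used by Yen and Phuong (2000). The function

$$V_2(x)\cdot(x-x')=\sum_ju_j\big(f_j(x)h_j(x')-h_j(x)f_j(x')\big)$$

is antisymmetric and affine in each argument. Its minimax value on $X\times X$ is therefore zero, and dualizing the inner maximum gives a linear program.

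For the other parts take $u=e$ and $\beta=\alpha-1$. To a pair $(P,R)$ of affine functions attach the ratio with numerator $f=R/\zeta$ and denominator $h=1+\zeta P$, where $\zeta>0$ is small. Then, on $X$,

$$h^\alpha\nabla(f/h)=\zeta^{-1}h^{\beta}\nabla R-h^{\beta-1}R\nabla P=\zeta^{-1}\nabla R+\beta P\nabla R-R\nabla P+O(\zeta).$$

Given a list of pairs and an affine function $t$, append the objective $t-\zeta^{-1}\sum R$, with denominator $1$. The resulting problem has

$$V_\alpha=\nabla t+\sum_{(P,R)}\big(\beta P\nabla R-R\nabla P\big)+O(\zeta).\tag{11}$$

The implied constant has polynomial bit size. Any prescribed error of polynomial bit size is therefore achieved by a $\zeta$ of polynomial bit size.

In (c) we have $\beta^2\ne1$. Put $c=1/(1-\beta^2)$, and take $X,a,b,t,\varepsilon$ from the proof of Theorem 5. Use the four pairs

$$(b_j,\ ca_j),\qquad(a_j,\ c\beta b_j),\qquad j=1,2.$$

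The terms $b_j\nabla a_j$ cancel in (11), leaving

$$V_\alpha=\nabla t-a_1\nabla b_1-a_2\nabla b_2+O(\zeta).$$

For small $\zeta$, a solution of $(P_\alpha)$ with accuracy $\varepsilon/2$ satisfies (8) with $\kappa_j=1$. As in Theorem 5, it yields a fixed point of $G$. Membership in PPAD was proved there.

In (b) we have $\beta=-1$. Write a quadratic function on $X=[0,1]^n$ as $q(x)=q(0)-\sum_jx_jR_j(x)$, with affine $R_j$. The pairs $(x_j,R_j)$, with $t=0$, give $V_0=\nabla q+O(\zeta)$. For any $\delta$ of polynomial bit size, solving $(P_0)$ thus gives a point $x$ with

$$\nabla q(x)\cdot(x-x')\le\delta^2\quad\text{for all }x'\in X.$$

For each $j$, one of the following then holds:

$$|\partial_jq(x)|\le\delta;\qquad\partial_jq(x)\ge0,\ \ x_j\le\delta;\qquad\partial_jq(x)\le0,\ \ x_j\ge1-\delta.$$

Minimizing $\delta\ge0$ over $x\in X$, subject to the same alternatives, is a linear program of polynomial size. If the initial $\delta$ is small enough, its value is zero and its solution is a Kuhn-Tucker point. So $(P_0)$ is CLS-hard by Lemma 1(d).

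It remains to place $(P_0)$ in PLS. Let $\Phi=\sum_ju_jF_j$, so that $V_0=\nabla\Phi$. If $x$ violates (2), linear programming finds a violating $x'$. For a step $\lambda\in(0,1)$ of polynomial bit size, independent of $x$,

$$\Phi\big(x+\lambda(x'-x)\big)\le\Phi(x)-\lambda\varepsilon/2.$$

Rounding the new point to a sufficiently fine grid, and projecting onto $X$, loses less than half of this decrease. The mesh can be taken of polynomial bit size. Thus local search on the grid, with potential $\Phi\circ\Pi$, solves $(P_0)$. Lemma 1(d) now gives membership in CLS. □

**Remark 3.** At a known point, (1) is only a rescaling. For the inverse problem it changes a CLS-complete problem into a PPAD-complete one. We do not determine the complexity of $(P_0)$ for fixed $k$, nor the least $k$ in part (c) when $\alpha\ne1$.

## 4. Particular Cases

(a) Let $h_1=\dots=h_k$. Then $E(u)$ is the set of minimizers of the single ratio $\sum_ju_jf_j/h_1$. The difficulties found above therefore come from the differences between the denominators.

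(b) The weighted form of Dinkelbach's iteration is

$$x^{\nu+1}\in\arg\min_{x\in X}\sum_ju_j\big(f_j(x)-F_j(x^\nu)h_j(x)\big).$$

Its fixed point set is $E(u)$, and $\Gamma$ is the residual in its stopping test. Theorem 4 covers this iteration and its deterministic damped or proximal variants. For $k\ge3$, their worst-case residual after $T$ subproblems is at least of order $T^{-2/(k-2)}$. The method of Theorem 3 attains this order.

(c) In (6) take $X=[1,4]^r$, $b=x$, $t=0$ and any affine map $a$. By (7), $E(e)$ consists of the points such that, for each $j$,

$$a_j(x)\le0\ \text{ if }x_j<4,\qquad a_j(x)\ge0\ \text{ if }x_j>1.$$

Thus every linear complementarity problem on a cube is exactly the problem of closing the gap between a linear fractional (VFP) and its dual (VMD) with equal multipliers.
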